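\documentclass[conference]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{bm}
\usepackage{microtype}
\usepackage[linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\blk}{\mathsf{b}}

\begin{document}

\title{Optimal Adaptation to Unknown Smoothness in Multiplayer Bandits without a Common Grid}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $M$ cooperating players who cannot communicate and who jointly choose an arm in $[0,1]^D$, where the mean reward has an unknown Lipschitz constant $L$ and an unknown Hessian bound $N$. Actions may be hidden, rewards may be private, or both. Parada, Zhao and Chang gave regret bounds of order $T^{(D+1)/(D+2)}$, up to logarithms, by making the players agree on a grid. We obtain order $T^{(D+2)/(D+4)}$ in all three cases, with no logarithmic factor, no shared randomness and no grid. The dependence on the unknown constants is optimal as well: every strategy, even a centralized one, is matched by a single tuning of our algorithm on all classes with $L,N\geq1$ at once, up to a factor independent of $M$, $D$, $T$, $L$ and $N$. The upper bounds follow from a guarantee for arbitrary measurable mean rewards that involves only the measure of the near-optimal set.
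\end{abstract}

\section{Introduction}

In a cooperative multiplayer bandit, several agents each control part of an action, and the reward depends on all the parts together. Transmitters tuning their power levels and sensors tuning their waveforms are typical examples. The controls are continuous, nobody knows in advance how sensitive the reward is to them, and an agent may see nothing but its own noisy measurement.

Parada, Zhao and Chang~\cite{pzc} formalized this problem for $M$ players with $d$ coordinates each, so that the joint dimension is $D=Md$. They consider hidden actions with a common reward (Problem~A), visible actions with independent rewards (Problem~B), and hidden actions with independent rewards (Problem~C). The mean reward lies in a class $\F_{L,N}$ with unknown Lipschitz constant $L$ and Hessian bound $N$. Their players estimate $L$, agree on a discretization, and run a finite-armed method on it. The leading term of their bounds is $L^{D/(D+2)}T^{(D+1)/(D+2)}$, up to logarithms. It requires a preliminary grid with at least $8N/L$ bins per coordinate and, in Problem~C, a shared random dither. This leaves open what the best possible regret on $\F_{L,N}$ is, and whether the players must agree on any estimate to reach it.

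\textbf{Contributions.} We answer both questions. Put
\begin{equation}\label{eq:rho}
\rho_B(L,N)=\min\Bigl\{1,\Bigl(\frac{L^D}{B}\Bigr)^{\frac1{D+1}},\Bigl(\frac{N^D}{B^2}\Bigr)^{\frac1{D+2}}\Bigr\}.
\end{equation}
Our algorithm, \texttt{mSLS} (multiplayer stop-loss search), has one tuning parameter $B\ge1$. In all three problems, and for all $T$ and all $L,N\geq1$, it satisfies
\begin{equation}\label{eq:main}
\sup_{\F_{L,N}}R_T\leq C\bigl(B+T\rho_B(L,N)\bigr),
\end{equation}
where $C$ is an absolute constant (Theorem~\ref{thm:smooth}). The choice $B=T^{(D+2)/(D+4)}$ lowers the exponent of $T$ to $(D+2)/(D+4)$. For two players with one coordinate each, $T^{3/4}$ becomes $T^{2/3}$. Every strategy obeys the reverse of~\eqref{eq:main} for some $B$, with another absolute constant (Theorem~\ref{thm:lower}), so these bounds describe the entire optimal tradeoff between the classes. They come from a result that assumes no smoothness at all (Theorem~\ref{thm:volume}). All players run the same code on their own rewards and private coins.

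\subsection{Related Work}

Continuum-armed bandits go back to~\cite{agrawal,kleinberg}, and the problem of an unknown Lipschitz constant under a Hessian bound to~\cite{bsy}. For a single player, the exponent $(D+2)/(D+4)$ under second-order smoothness is known~\cite{aos,lws}. Locatelli and Carpentier~\cite{lc} proved that a single player cannot be minimax optimal on several smoothness classes at once; see also~\cite{klsz}. Hadiji~\cite{hadiji} found the optimal single-player tradeoff, which has the form~\eqref{eq:main}, up to a factor $(\log B)^{3/2}$. Zhu and Nowak~\cite{zn} gave the analogue for an unknown fraction of near-optimal arms, up to a factor $(\log T)^{5/2}$. From these two papers we take the parameter $B$ and the idea of testing fewer arms, more accurately, as time passes. Our lower bound follows the method of~\cite{lc,hadiji}, with a construction that makes its constant independent of the dimension. Their algorithms need one learner who controls the whole action. What is new here is that the tradeoff is attained by players who observe neither one another's actions nor rewards, and with no logarithmic or dimensional loss.

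The three information structures come from~\cite{cjj}, and were developed further in~\cite{cl,npc} and, for known $L$, in~\cite{ck}. The Problem~C bounds of~\cite{ck,pzc} invoke a gap-free guarantee for the finite-armed method of~\cite{cjj}. The analysis in~\cite{cjj} has constants that depend on the smallest gap, and~\cite{npc} notes that the method needs a unique optimal joint arm. We do not use that method, and we compare with the bounds of~\cite{pzc} as stated. Lipschitz bandits with collisions~\cite{crmc} have a different reward model.

Two other ingredients are classical. Playing a random arm until it fails a test is a standard strategy for infinitely many arms~\cite{berry}. Keeping a baseline action and experimenting around it is the principle of the payoff-based dynamics of Marden, Young, Arslan and Shamma~\cite{myas}, whose guarantees are asymptotic.

\section{Preliminaries}

The arms form the cube $\mathcal A=[0,1]^D$. Rewards lie in $[0,1]$, and their mean is a measurable function $f:\mathcal A\to[0,1]$ with supremum $f^\star$. If $\bm a_t$ is played in round $t$, the regret is $R_T=\E\sum_{t\leq T}(f^\star-f(\bm a_t))$.

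\textbf{Assumption.} We write $f\in\F_{L,N}$ if $f$ is $L$-Lipschitz for $\|\cdot\|_\infty$ and twice differentiable with $|\bm y^\top H_f(\bm a)\bm y|\leq N\|\bm y\|_\infty^2$ for all $\bm a,\bm y$. This is the class of~\cite{bsy,pzc}, with both parameters read as upper bounds. We also allow $N=\infty$, which means that only the Lipschitz condition is imposed. Suprema over $\F_{L,N}$ include the reward distributions. The assumption is in force only where the class is named.

Let $\lambda_1$ be the law on $[0,1]$ that puts mass $2/5$ on each endpoint and spreads the remaining $1/5$ uniformly. The atoms are there for maximizers on the boundary, where the gradient need not vanish. Let $\lambda=\lambda_1^{\otimes D}$ and
\[
v_f(\eps)=\lambda\{\bm a: f(\bm a)\geq f^\star-\eps\}.
\]
We write $u_+=\max\{u,0\}$, and $\psi(u)=\min\{u,u^{-1/2}\}$ for $u>0$, with $\psi(0)=0$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

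\section{Main Results}

\subsection{The Multi-Agent Setting}

There are $M\geq2$ players, and $D=Md$. In round $t$, player $i$ picks $\bm a_t^i\in[0,1]^d$, which gives the joint arm $\bm a_t=(\bm a_t^1,\dots,\bm a_t^M)$. Given the past and $\bm a_t$, a vector $(Y_t^1,\dots,Y_t^M)\in[0,1]^M$ is drawn from a law $\nu_{\bm a_t}$ whose marginals all have mean $f(\bm a_t)$. Player $i$ sees $Y_t^i$. The players know $M$, start together and have private randomness, but they cannot exchange messages.

\textbf{Problem A.} The rewards $Y_t^i$ are equal, and a player sees only its own action.

\textbf{Problem B.} The rewards $Y_t^i$ are i.i.d., and every player sees $\bm a_t$.

\textbf{Problem C.} The rewards $Y_t^i$ are i.i.d., and a player sees only its own action.

Our upper bounds hold for any dependence between the $Y_t^i$ and never use the actions of others. They therefore cover all three problems.

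\subsection{The Main Algorithm}

A \emph{fresh} action is an independent draw from $\lambda_1^{\otimes d}$. Each player keeps an action $\bm x^i$, and $\bm x=(\bm x^1,\dots,\bm x^M)$ is called the \emph{incumbent}. No player knows all of it. Time is divided into \emph{blocks}, each of which tries to improve the incumbent by an amount $\eta=\eta_j:=4^{-j}$, where $j\geq1$. Set
\begin{equation}\label{eq:params}
\begin{gathered}
\ell=\lceil4(M+\ln B)\rceil,\qquad k=\ell^4,\\
n=\ell^3/\eta^2,\qquad h=\ell^2/\eta.
\end{gathered}
\end{equation}
A \emph{slot} consists of $n$ consecutive rounds. In the first slot of a block everybody plays the incumbent, and player $i$ records its average reward $\widehat\mu^i$.

The rest of the block consists of \emph{trials}. A trial has a fixed number of slots, a margin $\beta\geq0$ and private limits $H^i$. After each round $t$ of the trial, including the last, a participating player computes
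\[
\widehat S_t^i=\sum_{s\leq t}(\widehat\mu^i-Y_s^i),
\]
with rounds counted from the start of the trial. It \emph{withdraws} if $\widehat S_t^i+\beta t>H^i$, and it then plays $\bm x^i$ until the trial ends.

During the longest trial, some players screen actions with the following \emph{test}. It runs in stages $s=-j,-j+1,\dots$, and stage $s$ plays the action for $n_s=2\cdot8^s/\eta^2$ new rounds. Put
\[
(\delta_s,\theta_s)=
\begin{cases}
(4^{-s}\eta,\;-\delta_s),&s<0,\\
(2^{-s}\eta,\;2\eta+3\delta_s),&s\geq0.
\end{cases}
\]
Player $i$ rejects the action at the end of the first stage whose average reward is below $\widehat\mu^i+\theta_s$. The test never accepts; an action is simply kept until it is rejected.

\begin{lemma}\label{lem:test}
Run the test on i.i.d.\ rewards in $[0,1]$ with mean $\gamma$, using a fixed baseline $\widehat\mu$ such that $|\widehat\mu-\mu|\leq\eta$, where $\mu\in[0,1]$. Let $\sigma\leq\infty$ be the number of rounds until rejection.
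\begin{enumerate}
\item[(i)] If $\gamma\geq\mu+7\eta$, then $P(\sigma=\infty)\geq1/2$.
\item[(ii)] If $\gamma<\mu+\eta$, then $\sigma<\infty$ almost surely.
\item[(iii)] In every case, $\E[\sigma;\,\sigma<\infty]\leq4/\eta^2$.
\item[(iv)] If $\Delta=\mu-\gamma>0$, then $\Delta\,\E\sigma\leq250\,\psi(\Delta/\eta)/\eta$.
\end{enumerate}
\end{lemma}

A test lasts a random time, which the other players cannot observe. Useful screening therefore takes place when one player varies its action and the others hold theirs fixed. The next lemma shows that such searches find any target set efficiently, whatever its shape.

\begin{lemma}\label{lem:sections}
Let $Q\subseteq\mathcal A$ have $\lambda(Q)=v$. For actions $\bm y$ of the players other than $i$, let $v_i(\bm y)$ be the probability that a fresh action of player $i$ completes $\bm y$ to a point of $Q$. If $\bm y$ consists of fresh actions, then
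\[
\sum_{i=1}^M\E\min\{1,kv_i(\bm y)\}\geq\min\{kv,\,Mv^{1-1/M}\}.
\]
\end{lemma}

Algorithm~\ref{alg} gives the full procedure. Its schedule is deterministic and contains finitely many blocks. A block has $1+18\ell+M\leq19\ell$ slots, and so lasts at most $19k/\eta^2$ rounds.

\begin{algorithm}[t]
\caption{\texttt{mSLS}, as run by player $i$}
\label{alg}
\KwIn{Budget $B\geq1$, number of players $M$.}
Draw a fresh action $\bm x^i$.\\
\For{each phase $(g,j)$, $1\leq g\leq j$, in lexicographic order}{
\For{each of $b_{g,j}=\lfloor B\,4^{2g-3j}/k\rfloor$ blocks, with $\eta=\eta_j$}{
\textbf{Calibration:} play $\bm x^i$ for one slot and compute $\widehat\mu^i$.\\
\textbf{Roles:} become a \emph{searcher} with probability $1/M$; otherwise draw a fresh action $\bm y^i$.\\
\textbf{Probes:} run $\ell$ one-slot trials with margin $0$ and limit $4h$. A searcher plays a new fresh action in each, and any other player plays $\bm y^i$. In probe $r$, let $\widehat\Delta_r^i=h/\tau$, where $\tau$ is the first $t\leq n$ with $\widehat S_t^i\geq2h$; let $\widehat\Delta_r^i=0$ if there is none. Set $\widehat W^i=\sum_{r}\psi(\widehat\Delta_r^i/\eta)$.\\
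\textbf{Search:} run one trial of $17\ell$ slots with margin $0$ and limit $10^4\ell h(1+\widehat W^i)$. A searcher tests fresh actions one after another, and any other player plays $\bm y^i$. Let $\bm u^i$ be the action played in the last round.\\
\textbf{Adoption:} play $\bm u^i$ in one-slot trials $r=0,\dots,M-1$ with margin $\beta_r=\eta(1-2r/\ell)$ and limit $h$. After withdrawing from one of them, play $\bm x^i$ in the remaining ones. If all $M$ end without withdrawing, set $\bm x^i\leftarrow\bm u^i$.
}}
After the last block, play $\bm x^i$ forever.
\end{algorithm}

\section{Problem C: Reward and Action Information Asymmetry}

We begin with the case that dictates the design. With private rewards the players withdraw at different times, and the joint arm passes through mixtures of old and new actions that nobody has evaluated. We allow this to happen. As long as the joint arm differs from the incumbent, some player is still watching the accumulated loss, so the largest private limit bounds the loss of the team.

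The same disagreement could corrupt the incumbent, and the decreasing margins of the adoption step prevent this. Unless everybody withdraws, one of the $M$ trials has no withdrawal. That trial certifies the current mixture with enough room to pass all later trials.

The probes serve to remove a logarithm. A fixed search limit of order $k/\eta$ would bound the loss by a multiple of $B$ at each of about $\log B$ accuracies. The probes shrink the limit to what the search actually needs, and those amounts are summable across accuracies.

Call a block \emph{clean} if, in each of its slots,
\begin{equation}\label{eq:clean}
\Bigl|\sum_{s\leq t}\bigl(Y_s^i-f(\bm a_s)\bigr)\Bigr|\leq\frac h2\quad\text{for all $i$ and all $t\leq n$},
\end{equation}
with rounds counted from the start of the slot. Let $\mu=f(\bm x)$ be the value of the incumbent when the block starts. Let $\bm a^{(r)}$ be the joint arm with which probe $r$ starts, and put
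\[
W=\sum_{r=1}^{\ell}\psi\bigl((\mu-f(\bm a^{(r)}))_+/\eta\bigr).
\]

\begin{lemma}\label{lem:safe}
In a clean block, with any number of searchers:
\begin{enumerate}
\item[(i)] $\widehat W^i\leq2W$ and $1+W\leq4(1+\widehat W^i)$ for all $i$.
\item[(ii)] The sum of $\mu-f(\bm a_t)$ over any initial segment of the block is at most $2\cdot10^4\,\ell h(1+W)$.
\item[(iii)] The new incumbent has value at least $\mu$. It equals $\bm u=(\bm u^1,\dots,\bm u^M)$ if $f(\bm u)\geq\mu+\eta$.
\end{enumerate}
\end{lemma}

We say that $\eps>0$ is \emph{affordable} if $v=v_f(\eps)$ satisfies
\begin{equation}\label{eq:afford}
B\eps v\geq M\qquad\text{and}\qquad B\eps v^{1-1/M}\geq k.
\end{equation}
The first condition says, up to the factor $M$, that the budget pays for testing $1/v$ arms at a cost of $1/\eps$ each. It implies the second whenever $v\leq(M/k)^M$.

\begin{lemma}\label{lem:progress}
Let $\eps$ be affordable. Condition on any history at the start of a block for which $f^\star-\mu>\eps+7\eta$. With probability at least $p=k/(44B\eps)$, the block either is not clean or raises the value of the incumbent by at least $\eta$.
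\end{lemma}

\begin{theorem}\label{thm:volume}
There is an absolute constant $C$ such that, in Problems~A, B and~C, for every measurable $f$, every $B\geq1$, every affordable $\eps$ and every $T$, \texttt{mSLS} satisfies
\[
R_T\leq C(B+T\eps).
\]
\end{theorem}

Smoothness is needed only to bound $v_f$ from below, so the players have no reason to estimate it.

\begin{theorem}\label{thm:smooth}
In Problems~A, B and~C, for all $B\geq1$, $T\geq1$, $L>0$ and $N\in(0,\infty]$, \texttt{mSLS} satisfies
\begin{equation}\label{eq:general}
\sup_{\F_{L,N}}R_T\leq C\Bigl(B+T\max\Bigl\{\rho_B(L,N),B^{-\frac23},\frac{3^D}{B}\Bigr\}\Bigr).
\end{equation}
If $L,N\geq1$, then~\eqref{eq:main} holds. In particular, with $B=T^{(D+2)/(D+4)}$, for every $L$ and every $N\geq1$,
\[
\sup_{\F_{L,N}}R_T\leq C\,N^{D/(D+2)}\,T^{(D+2)/(D+4)}.
\]
\end{theorem}

The better exponent is not bought with a worse bound for other values of $L$, $N$ or $T$. The algorithm of~\cite{pzc} is tuned by a coarse resolution $m\geq3$ and a number $E$ of samples per bin. Its bounds assume $m\geq8N/L$, and they exceed $T$ unless $m^D\leq T$.

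\begin{corollary}\label{cor:compare}
Let $m\geq3$, $m^D\leq T$ and $B=T^{3/5}m^{2D/5}$. Whenever $N\leq mL$, \texttt{mSLS} satisfies
\[
\sup_{\F_{L,N}}R_T\leq C\bigl(B+L^{D/(D+2)}T^{(D+1)/(D+2)}\bigr).
\]
For every $E$, this is at most an absolute constant times each of the three regret bounds of~\cite{pzc}.
\end{corollary}

Theorem~\ref{thm:volume} also adapts to structure that a single resolution cannot express. Suppose that $f^\star-f(\bm a)\leq\sum_{l\in I}L_l|a_l-a_l^\star|^{\alpha_l}$ for an unknown nonempty set $I$ of coordinates and unknown $L_l,\alpha_l>0$, and let $D_0=\sum_{l\in I}1/\alpha_l$. Then $v_f(\eps)$ is at least a constant times $\eps^{D_0}$ for $\eps\leq1$. A large multiple of $B^{-1/(1+D_0)}$ therefore either exceeds $1$ or is affordable, since $k$ grows more slowly than any power of $B$. Hence $R_T=O(B+TB^{-1/(1+D_0)})$, with a constant depending on $M$ and the $L_l,\alpha_l$. Players that do not affect the reward drop out of the exponent, although nobody knows which they are.

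\section{Problems A and B: One Kind of Information Asymmetry}

A common reward lets the players keep identical statistics, and visible actions let them pool their samples. Neither can improve~\eqref{eq:main} by more than a constant factor. We prove this for a \emph{centralized} strategy, which chooses the whole joint arm and sees all $M$ rewards. Every strategy for Problem~A, B or~C, with or without shared randomness, is a special case.

\begin{theorem}\label{thm:lower}
Fix $T$ and a centralized strategy, with either common or independent rewards, and let $B=2\sup_{\F_{1,1}}R_T$. Then $B\geq1$, and for all $L\geq1$ and $N\in[1,\infty]$,
\[
\sup_{\F_{L,N}}R_T\geq c\bigl(B+T\rho_B(L,N)\bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:optimal}
Fix $T$ and one of Problems~A, B and~C. For every strategy there is a $B\geq1$ such that, simultaneously for all $L,N\geq1$, the worst-case regret of \texttt{mSLS} on $\F_{L,N}$ is at most $C$ times that of the strategy. Moreover, for $L,N\geq1$ the minimax regret on $\F_{L,N}$ is within absolute constant factors of
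\[
B^\star=\min\Bigl\{T,\;L^{\frac D{D+2}}T^{\frac{D+1}{D+2}},\;N^{\frac D{D+4}}T^{\frac{D+2}{D+4}}\Bigr\}.
\]
\end{corollary}

The parameter $B$ thus reflects a choice that every strategy has to make, since lowering the regret on very smooth rewards raises it on rough ones. The available choices are the same, up to absolute constants, in all three problems and in the centralized one.

\section{Conclusion}

Players with hidden actions and private rewards can adapt to unknown smoothness as well as a centralized learner, up to an absolute constant, without agreeing on an estimate or a grid. Private limits control the cost of disagreement, and decreasing margins keep it from damaging the incumbent. Our constants are large and have not been optimized, and we make no claim about performance at short horizons. Sharp constants, and players without a common starting time, remain to be studied.

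\appendix

\subsection{Proof of Lemma~\ref{lem:test}}
\begin{IEEEproof}
Draw the samples of all stages in advance. Call stage $s$ \emph{accurate} if its average is within $\delta_s$ of $\gamma$. Since $n_s\delta_s^2=2\cdot2^{|s|}$, Hoeffding's inequality shows that stage $s$ is inaccurate with probability at most $p_s=2\exp(-4\cdot2^{|s|})$. The stages are independent, and $\sum_{s\in\mathbb Z}p_s<1/16$.

(i) Here $\gamma-\widehat\mu\geq6\eta\geq\theta_s+\delta_s$ for all $s$, so no accurate stage rejects.

(ii) Here $\gamma-\widehat\mu<2\eta$, so every accurate stage $s\geq0$ rejects. Almost surely there is such a stage.

(iii) For $s\geq0$ we have $\theta_s-\theta_{s+1}=\delta_s+\delta_{s+1}$. Passing stage $s$ and failing stage $s+1$ thus forces one of the two to be inaccurate. The stages up to $s$ take at most $\frac87n_s$ rounds, so
\[
\E[\sigma;\sigma<\infty]\leq\frac{16}{7\eta^2}\Bigl(1+\sum_{s\geq0}8^{s+1}(p_s+p_{s+1})\Bigr).
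\]
The series is below $0.35$, which gives the claim.

(iv) Let $s$ be the least index in $\{-j,\dots,-1\}$ with $3\delta_s\leq\Delta$, and let $s=0$ if there is none. Since $\delta_{-j}=1$, we have $s>-j$ and $\Delta<3\delta_{s-1}=12\cdot4^{-s}\eta$. With $u=\Delta/\eta$, this gives $8^s\leq\min\{1,(12/u)^{3/2}\}$.

Every accurate stage $s'\geq s$ rejects. For $s'\geq0$ this was shown in~(ii). For $s'<0$, the average minus $\widehat\mu$ is at most $-\Delta+\eta+\delta_{s'}<-\delta_{s'}$, because $\Delta\geq3\delta_{s'}$ and $\delta_{s'}>\eta$. Hence
\[
\E\sigma\leq\tfrac87n_s+\sum_{r\geq1}16^{-r}n_{s+r}\leq3n_s,
\]
and $\Delta\,\E\sigma\leq6u8^s/\eta\leq6\cdot12^{3/2}\psi(u)/\eta\leq250\,\psi(u)/\eta$.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:sections}}
\begin{IEEEproof}
Let $V_i=\{\bm y:v_i(\bm y)>1/k\}$, and let $w_i$ be its probability. Write $\bm a^{-i}$ for $\bm a$ with the action of player $i$ removed. Let $v'$ be the measure of the set of $\bm a\in Q$ such that $\bm a^{-i}\in V_i$ for every $i$. By Fubini's theorem,
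\[
\E\min\{1,kv_i(\bm y)\}=w_i+k\lambda\{\bm a\in Q:\bm a^{-i}\notin V_i\}.
\]
The sum over $i$ is therefore at least $\sum_iw_i+k(v-v')$.

The Loomis--Whitney inequality~\cite{lw}, in its form for product measures~\cite{finner}, states that
\[
\lambda\{\bm a:\bm a^{-i}\in V_i\text{ for all }i\}^{M-1}\leq\prod_iw_i.
\]
With the AM--GM inequality it gives $\sum_iw_i\geq M(v')^{1-1/M}$. Finally, $M(v')^{1-1/M}+k(v-v')$ is concave in $v'\in[0,v]$, so it is at least the smaller of its two endpoint values.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:safe}}
\begin{IEEEproof}
Within a trial, let $S_t=\sum_{s\leq t}(\mu-f(\bm a_s))$. Applying~\eqref{eq:clean} to the calibration slot gives $|\widehat\mu^i-\mu|\leq h/(2n)=\eta/(2\ell)$. Throughout a trial of $q$ slots we therefore have
\begin{equation}\label{eq:track}
|\widehat S_t^i-S_t|\leq qh\qquad\text{for all }i.
\end{equation}

(i) Fix a probe $r$ and a player $i$, and write $\Delta=(\mu-f(\bm a^{(r)}))_+$ and $\widehat\Delta=\widehat\Delta_r^i$. While $\widehat S_t^i<2h$, \eqref{eq:track} gives $S_t<3h$ and $\widehat S_t^{i'}<4h$ for every $i'$, so nobody withdraws.

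If $\tau$ exists, rounds $1,\dots,\tau$ are thus all played at $\bm a^{(r)}$, and $h\leq S_\tau=\tau\Delta\leq3h+1\leq4h$. So $\widehat\Delta\leq\Delta\leq4\widehat\Delta$. If $\tau$ does not exist, then $\widehat\Delta=0$ and $\Delta\leq3h/n=3\eta/\ell$. In both cases
\[
\psi(\widehat\Delta/\eta)\leq2\psi(\Delta/\eta),\qquad
\psi(\Delta/\eta)\leq4\psi(\widehat\Delta/\eta)+3/\ell.
\]
Summing over the $\ell$ probes proves~(i).

(ii) Fix a round $t$ of a trial of $q$ slots. If no player takes part in the trial, then $S_t=0$. Otherwise let $t'\leq t$ be the last round that some player $i$ enters as a participant. Since $\beta\geq0$, we have $\widehat S_{t'-1}^i\leq H^i$. Rounds $t'+1,\dots,t$ are played at the incumbent, so
\[
S_t=S_{t'}\leq\max_iH^i+qh+1.
\]
The probes therefore contribute at most $6\ell h$. By~(i), the search contributes at most $10^4\ell h(1+2W)+18\ell h$. Adoption contributes at most $3Mh\leq\ell h$, and calibration contributes nothing.

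(iii) If every player withdraws during adoption, the incumbent is unchanged. Otherwise at most $M-1$ players withdraw, so some trial $r\leq M-1$ has a participant and no withdrawal. Its joint arm $\bm a$ is constant. The check after its last round, together with~\eqref{eq:track}, gives $n(\mu-f(\bm a)+\beta_r)\leq2h$. Thus
\[
f(\bm a)\geq\mu+\beta_r-2\eta/\ell=\mu+\beta_{r+1}\geq\mu,
\]
where $\beta_M=\eta(1-2M/\ell)>0$. In a later trial $r'$, as long as $\bm a$ is played,
\[
\widehat S_t^i+\beta_{r'}t\leq h+t(\mu-f(\bm a)+\beta_{r'})\leq h.
\]
So nobody else withdraws, and $\bm a$ is the new incumbent. If $f(\bm u)\geq\mu+\eta$, the last display applies with $\bm a=\bm u$ from trial $0$ onwards.
\end{IEEEproof}

\subsection{Proof of Lemma~\ref{lem:progress}}
\begin{IEEEproof}
Let $Q=\{f\geq f^\star-\eps\}$, so that $f\geq\mu+7\eta$ on $Q$. Condition on the calibration slot. We may assume that $|\widehat\mu^i-\mu|\leq\eta$ for all $i$, since otherwise the block is not clean. Condition further on $i$ being the only searcher, and on the actions $\bm y$ drawn by the others.

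Now $W$ is a sum of $\ell$ i.i.d.\ variables in $[0,1]$. Let $\omega$ be its mean. Its variance is at most $\omega$, so Chebyshev's inequality gives $P(W<\omega/2-1)\leq\omega/(1+\omega/2)^2\leq1/2$. With probability at least $1/2$ we therefore have
\begin{equation}\label{eq:probe}
\omega\leq2(1+W).
\end{equation}

Independently of the probes, draw fresh actions $\bm z_1,\bm z_2,\dots$ for player $i$. For each $l$, draw an infinite i.i.d.\ stream of reward vectors from $\nu_{(\bm z_l,\bm y)}$. We generate the search by letting the $l$th test use the $l$th action and stream until somebody withdraws, and by drawing new rewards afterwards. Let $\sigma_l$ be the duration of the test when it is applied to the whole $l$th stream. Put
\[
\Delta_l=(\mu-f(\bm z_l,\bm y))_+,\qquad \kappa=\min\{l:\sigma_l=\infty\},
\]
and $F=\{\kappa\leq k\}$. The pairs $(\Delta_l,\sigma_l)$ are i.i.d. By Lemma~\ref{lem:test}(i),
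\[
P(F)\geq1-(1-v_i(\bm y)/2)^k\geq\tfrac14\min\{1,kv_i(\bm y)\}.
\]

On $F\cap\{l<\kappa\}$ we have $\sigma_l<\infty$, and also $\sigma_{l'}=\infty$ for some $l'\leq k$ other than $l$. The latter event is independent of $(\Delta_l,\sigma_l)$ and is contained in $F$. Parts (iii) and~(iv) of Lemma~\ref{lem:test} thus give
\begin{align*}
\E\Bigl[\sum_{l<\kappa}\sigma_l;\,F\Bigr]&\leq\frac{4k}{\eta^2}P(F)=4\ell n\,P(F),\\
\E\Bigl[\sum_{l<\kappa}\Delta_l\sigma_l;\,F\Bigr]&\leq\frac{250k\omega}{\eta\ell}P(F)=250\,\ell h\omega\,P(F).
\end{align*}
By Markov's inequality, with probability at least $P(F)/2$,
\begin{equation}\label{eq:search}
\kappa\leq k,\quad\sum_{l<\kappa}\sigma_l\leq16\ell n,\quad\sum_{l<\kappa}\Delta_l\sigma_l\leq1000\,\ell h\omega.
\end{equation}
The events \eqref{eq:probe} and~\eqref{eq:search} are independent, so both hold with probability at least $\frac1{16}\min\{1,kv_i(\bm y)\}$.

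Suppose that both hold and that the block is clean. By Lemma~\ref{lem:test}(ii), $f(\bm z_\kappa,\bm y)\geq\mu+\eta$ almost surely, so test $\kappa$ adds no loss. If nobody has withdrawn before round $t$ of the search, then \eqref{eq:track} and Lemma~\ref{lem:safe}(i) give, for every player $i'$,
\[
\widehat S_t^{i'}\leq1000\,\ell h\omega+17\ell h\leq8017\,\ell h(1+\widehat W^{i'}).
\]
This is below the limit, so by induction nobody withdraws. The search lasts $17\ell n$ rounds, and hence ends during test $\kappa$. Thus $\bm u=(\bm z_\kappa,\bm y)$, which is adopted by Lemma~\ref{lem:safe}(iii).

Player $i$ is the only searcher with probability $\frac1M(1-\frac1M)^{M-1}\geq1/(eM)$. Averaging over $\bm y$, summing over $i$ and applying Lemma~\ref{lem:sections}, the probability in the statement is at least
\[
\frac1{16e}\min\Bigl\{\frac{kv}M,\,v^{1-1/M}\Bigr\}\geq\frac k{44B\eps},
\]
where the last step is~\eqref{eq:afford}.
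\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:volume}}
\begin{IEEEproof}
Let the algorithm run through its whole schedule, even beyond round $T$, and let $G$ be the event that every block is clean. There are at most $\sum_{g\le j}B4^{2g-3j}/k\leq B/k$ blocks, and hence at most $19\ell B/k\leq B$ slots. By the maximal Azuma--Hoeffding inequality, \eqref{eq:clean} fails for a given slot and player with probability at most $2e^{-h^2/(2n)}=2e^{-\ell/2}$. So
\[
P(G^c)\leq2MBe^{-\ell/2}\leq1/B\leq\eps,
\]
and $G^c$ contributes at most $T\eps$ to the regret.

Let $\mu_t$ be the value of the incumbent in round $t$. On $G$, it is nondecreasing by Lemma~\ref{lem:safe}(iii). We split the regret of round $t$ into $\mu_t-f(\bm a_t)$ and the \emph{gap} $f^\star-\mu_t$.

\emph{Step 1: the cost of the trials.} For a block $\blk$, let $\mu_\blk$ be its initial value and $\eta_\blk$ its accuracy. Let $G_\blk\supseteq G$ be the event that all earlier blocks are clean, and put
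\[
\psi_\blk(\bm a)=\one_{G_\blk}\,\psi\bigl((\mu_\blk-f(\bm a))_+/\eta_\blk\bigr).
\]
Given the history before the block, each probe arm has law $\lambda$. Since $\ell^2h=k/\eta$, Lemma~\ref{lem:safe}(ii) gives
\begin{multline}\label{eq:cost}
\E\Bigl[\one_G\sum_{t\leq T}(\mu_t-f(\bm a_t))\Bigr]\\
\leq C\,\E\int\sum_\blk\frac k{\eta_\blk}\Bigl(\frac1\ell+\psi_\blk(\bm a)\Bigr)\,\lambda(d\bm a).
\end{multline}

Fix an outcome, an arm $\bm a$ and an integer $r\geq0$, and consider the phases $(g,g+r)$ for $g\geq1$. In each of them the weights $k/\eta_\blk$ add up to at most $16^{-r}B$. At most $\log_4B\leq\ell$ of them are nonempty, so the terms $1/\ell$ contribute at most $16^{-r}B$.

In each nonempty one, select a block that maximizes $\psi_\blk(\bm a)$, and discard it if the maximum is zero. Every remaining block is preceded only by clean blocks. From one remaining block to the next, $\mu_\blk$ therefore does not decrease, while $\eta_\blk$ shrinks by a factor of at least $4$. The positive numbers $(\mu_\blk-f(\bm a))/\eta_\blk$ thus grow by a factor of at least $4$. Their $\psi$-values add up to at most
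\[
\sum_{s\geq0}4^{-s}+\sum_{s\geq0}2^{-s}<4.
\]
These phases contribute at most $5\cdot16^{-r}B$ to the sum in~\eqref{eq:cost}. Summing over $r$ bounds~\eqref{eq:cost} by $CB$.

\emph{Step 2: the gap after an epoch.} Call the phases with first index $g$ \emph{epoch} $g$, and let $\Gamma_g$ be the gap when it ends. We claim that for every $g\geq1$,
\begin{equation}\label{eq:gap}
\E[\one_G\Gamma_g]\leq C\bigl(\eps+\eps^{1/3}\eta_g^{2/3}\bigr).
\end{equation}
Consider the phases $\Phi_j=(\min\{j,g\},j)$ for $j\geq1$, including the empty ones. They occur in this order, and all are over by the end of epoch $g$. The number $b_j$ of blocks in $\Phi_j$ satisfies
\[
b_j\geq B\xi_j/k-1,\qquad\xi_j=\min\{\eta_j,\eta_j^3/\eta_g^2\}.
\]

Call a block of $\Phi_j$ a \emph{hit} if it starts with gap at most $\eps+7\eta_j$, or is not clean, or improves the incumbent by at least $\eta_j$. By Lemma~\ref{lem:progress}, each block is a hit with conditional probability at least $p$, and $p\leq1/44$ by~\eqref{eq:afford}. The number $Z_j$ of hits thus satisfies $\E\,2^{-Z_j}\leq(1-p/2)^{b_j}$, so
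\[
P(Z_j\leq20)\leq2^{21}\exp\bigl(-\xi_j/(88\eps)\bigr).
\]

Say that $\Phi_j$ \emph{fails} if the gap at its end exceeds $\eps+7\eta_j$. Suppose that $G$ holds and that $\Phi_j$ is the first to fail. The gap at its start is at most $\eps+28\eta_j$, which for $j=1$ is trivial. Hence $\Gamma_g\leq\eps+28\eta_j$. All blocks of $\Phi_j$ are clean and start with gap above $\eps+7\eta_j$, so each hit lowers the gap by at least $\eta_j$. This forces $Z_j\leq20$. If $G$ holds and no $\Phi_j$ fails, then $\Gamma_g\leq\eps$. Altogether,
\[
\E[\one_G\Gamma_g]\leq\eps+C\sum_{j\geq1}\eta_j\Bigl(e^{-\eta_j/(88\eps)}+e^{-\eta_j^3/(88\eps\eta_g^2)}\Bigr).
\]
For $x>0$ and $\alpha\in\{1,3\}$, splitting at $\eta_j=x$ shows that $\sum_j\eta_j\exp(-(\eta_j/x)^\alpha)\leq Cx$. This proves~\eqref{eq:gap}.

\emph{Step 3: summing the gaps.} Epoch $g$ lasts at most
\[
\sum_{j\geq g}19k\,b_{g,j}/\eta_j^2\leq19B\sum_{j\geq g}4^{2g-j}\leq26B/\eta_g
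\]
rounds. The first epoch therefore contributes at most $104B$. If $\eta_g\geq\eps$, then by~\eqref{eq:gap} epoch $g+1$ contributes at most $CB(\eps/\eta_g)^{1/3}$, and these terms add up to at most $CB$. If $\eta_g<\eps$, each round of epoch $g+1$ contributes at most $C\eps$. Letting $g\to\infty$ in~\eqref{eq:gap} gives the same bound for each round after the last block. Since the schedule is deterministic, we conclude that $\E[\one_G\sum_{t\leq T}(f^\star-\mu_t)]\leq C(B+T\eps)$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:smooth} and Corollary~\ref{cor:compare}}
\begin{IEEEproof}
Let $\eps_0$ be the maximum in~\eqref{eq:general}. We may assume $\eps_0<1$, since $R_T\leq T$. Choose an absolute constant $K\geq1$ such that, for every $D\geq2$,
\[
\min\bigl\{(\sqrt K/5)^D,\;K(6/5)^D\bigr\}\geq(25D)^8.
\]
We show that $\eps=K\eps_0$ is affordable. Put $r=\max\{\eps/L,\sqrt{\eps/N}\}$. From $\rho_B\leq\eps_0<1$ and~\eqref{eq:rho} we get $B\eps_0\max\{\eps_0/L,\sqrt{\eps_0/N}\}^D\geq1$, and hence $B\eps r^D\geq K^{D/2}$.

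Let $\bm a^\star$ maximize $f$. Let $Q$ be the set of arms within $\ell_\infty$-distance $r$ of $\bm a^\star$ that agree with it in every coordinate where it equals $0$ or $1$. On $Q$ we have $f^\star-f\leq Lr$. If $N<\infty$, the partial derivatives at $\bm a^\star$ vanish in the remaining coordinates, so Taylor's theorem also gives $f^\star-f\leq Nr^2/2$ on $Q$. Therefore $v:=v_f(\eps)\geq\lambda(Q)$.

If $r\leq1$, then $\lambda(Q)\geq(r/5)^D$. If $r>1$, then $\lambda(Q)\geq(2/5)^D$, and we use $B\eps\geq K3^D$. In both cases
\[
B\eps v\geq(25M)^8\geq M.
\]
For the second condition in~\eqref{eq:afford}, let $s=(\ln B)/M$. Since $M\geq2$ and $B\eps\geq B^{1/3}$,
\[
B\eps v^{1-\frac1M}=(B\eps v)^{1-\frac1M}(B\eps)^{\frac1M}\geq\bigl(25Me^{s/12}\bigr)^4.
\]
As $(1+s)e^{-s/12}\leq12e^{-11/12}<5$, we have $\ell\leq5M(1+s)\leq25Me^{s/12}$. So $\eps$ is affordable, and Theorem~\ref{thm:volume} gives~\eqref{eq:general}.

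If $L,N\geq1$, then $\rho_B\geq B^{-2/(D+2)}\geq B^{-2/3}$ and
\[
\min\{1,3^D/B\}\leq(3^D/B)^{2/(D+2)}\leq9\rho_B.
\]
Together with $R_T\leq T$, this turns~\eqref{eq:general} into~\eqref{eq:main}. The last claim of the theorem follows from the third term of~\eqref{eq:rho}, after replacing $L$ by $\max\{L,1\}$.

In Corollary~\ref{cor:compare} we have $B\geq T^{3/5}$ and $B^2\geq Tm^D\geq T3^D$. So $TB^{-2/3}$ and $T3^D/B$ are both at most $B$. Also
\[
\rho_B\leq\bigl(N^D/(Tm^D)\bigr)^{1/(D+2)}\leq(L^D/T)^{1/(D+2)},
\]
and~\eqref{eq:general} gives the stated bound. Each of the three bounds of~\cite{pzc} is at least
\[
L^{\frac D{D+2}}T^{\frac{D+1}{D+2}}+Em^D+T^{\frac{D+1}{D+2}}\bigl(m/\sqrt E\bigr)^{\frac D{D+2}};
\]
for Problem~B this uses $\ln(2T^{D+1})\geq M$. Apply the AM--GM inequality to the last two terms, with weights $\frac D{3D+4}$ and $\frac{2D+4}{3D+4}$. Their sum is at least $T^\alpha(m^D)^{1-\alpha}$, where $\alpha=\frac{2D+2}{3D+4}\geq\frac35$. Since $m^D\leq T$, this is at least $B$.
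\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:lower} and Corollary~\ref{cor:optimal}}
\begin{IEEEproof}
Let $a_1$ be the first coordinate of $\bm a$. The functions $a_1$ and $1-a_1$ lie in $\F_{1,1}$, and their regrets in the first round add up to $1$. So $B\geq1$. Since $\F_{1,1}\subseteq\F_{L,N}$, the worst-case regret on $\F_{L,N}$ is at least $B/2$.

Let $\rho=\rho_B(L,N)$ and $\Delta=10^{-4}\rho$. If $T\Delta<8B$ there is nothing more to prove. Otherwise it suffices to find an instance with regret at least $T\Delta/2$. Put
\[
r=\max\{5\Delta/L,\sqrt{12\Delta/N}\}\leq0.035\max\{\rho/L,\sqrt{\rho/N}\}.
\]
Then $r\leq0.035$, and~\eqref{eq:rho} gives $B\rho r^D\leq0.035^D$.

We use the normalized inner product $\langle\bm x,\bm y\rangle=\bm x^\top\bm y/D$, whose norm satisfies $|\bm y|\leq\|\bm y\|_\infty$. The function $\varphi(\bm x)=(1-|\bm x|^2)_+^3$ is twice continuously differentiable. Where $s=|\bm x|^2\leq1$, its first and second derivatives in the direction $\bm y$ are
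\[
-6(1-s)^2\langle\bm x,\bm y\rangle,\qquad24(1-s)\langle\bm x,\bm y\rangle^2-6(1-s)^2|\bm y|^2.
\]
For $\|\bm y\|_\infty\leq1$, their absolute values are at most $2$ and $6$.

Let $\bar a$ be the average of the coordinates of $\bm a$. For $\bm z\in[0,1/4]^D$ define
\[
f_0(\bm a)=\tfrac14+\Delta\bar a,\qquad f_{\bm z}(\bm a)=f_0(\bm a)+2\Delta\,\varphi\Bigl(\frac{\bm a-\bm z}r\Bigr),
\]
with Bernoulli rewards. All values lie in $[1/4,3/4]$, and $f_0\in\F_{1,1}$. Moreover $f_{\bm z}\in\F_{L,N}$, because $\Delta+4\Delta/r\leq L$ and $12\Delta/r^2\leq N$.

Let $U=\{\bm a:\bar a\leq1/2\}$, and let $T_U$ be the number of rounds played in $U$. The two functions differ only where $|\bm a-\bm z|<r$, and all such arms lie in $U$. Under $f_0$ each round in $U$ costs at least $\Delta/2$, so
\[
\E_0T_U\leq2B/\Delta\leq T/4.
\]

A ball of radius $r$ for $|\cdot|$ has volume at most $(\sqrt{2\pi e}\,r)^D$. If $\bm z$ is uniform on $[0,1/4]^D$, a fixed arm is therefore within distance $r$ of it with probability at most $(17r)^D$. At such an arm, the Kullback--Leibler divergence between the two laws of the reward vector is at most $M(2\Delta)^2\cdot\frac{16}3\leq22M\Delta^2$. By the chain rule, the divergence between the laws of the whole history under $f_0$ and $f_{\bm z}$, averaged over $\bm z$, is at most
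\[
22M\Delta^2(17r)^D\,\E_0T_U\leq44\cdot10^{-4}M\,(0.6)^D\leq\tfrac18.
\]
Fix a $\bm z$ for which the divergence is at most $1/8$. Pinsker's inequality gives $\E_{\bm z}T_U\leq T/4+T/4$. Under $f_{\bm z}$ the maximum is at least $\frac14+2\Delta$, while arms outside $U$ have value at most $\frac14+\Delta$. The regret is thus at least $T\Delta/2$, which proves Theorem~\ref{thm:lower}.

The first claim of Corollary~\ref{cor:optimal} follows by running \texttt{mSLS} with this $B$ and applying~\eqref{eq:main}. For the second, note that $B\mapsto T\rho_B(L,N)$ is nonincreasing and takes the value $B^\star\geq1$ at $B=B^\star$. The infimum of $B+T\rho_B(L,N)$ over $B\geq1$ therefore lies between $B^\star$ and $2B^\star$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{pzc} R.~Parada, C.~Zhao, and W.~Chang, ``Coordinating the unknown Lipschitz constant in multiplayer bandits,'' arXiv:2608.10526, 2026.

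\bibitem{agrawal} R.~Agrawal, ``The continuum-armed bandit problem,'' \emph{SIAM J. Control Optim.}, vol.~33, 1995.

\bibitem{kleinberg} R.~Kleinberg, ``Nearly tight bounds for the continuum-armed bandit problem,'' in \emph{Proc. NIPS}, 2004.

\bibitem{bsy} S.~Bubeck, G.~Stoltz, and J.~Y. Yu, ``Lipschitz bandits without the Lipschitz constant,'' in \emph{Proc. ALT}, 2011.

\bibitem{aos} P.~Auer, R.~Ortner, and C.~Szepesv\'ari, ``Improved rates for the stochastic continuum-armed bandit problem,'' in \emph{Proc. COLT}, 2007.

\bibitem{lws} Y.~Liu, Y.~Wang, and A.~Singh, ``Smooth bandit optimization: Generalization to H\"older space,'' arXiv:2012.06076, 2020.

\bibitem{lc} A.~Locatelli and A.~Carpentier, ``Adaptivity to smoothness in X-armed bandits,'' in \emph{Proc. COLT}, 2018.

\bibitem{klsz} A.~Krishnamurthy, J.~Langford, A.~Slivkins, and C.~Zhang, ``Contextual bandits with continuous actions: Smoothing, zooming, and adapting,'' in \emph{Proc. COLT}, 2019.

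\bibitem{hadiji} H.~Hadiji, ``Polynomial cost of adaptation for $\mathcal X$-armed bandits,'' in \emph{Proc. NeurIPS}, 2019.

\bibitem{zn} Y.~Zhu and R.~Nowak, ``On regret with multiple best arms,'' in \emph{Proc. NeurIPS}, 2020.

\bibitem{cjj} W.~Chang, M.~Jafarnia-Jahromi, and R.~Jain, ``Online learning for cooperative multi-player multi-armed bandits,'' arXiv:2109.03818, 2021.

\bibitem{cl} W.~Chang and Y.~Lu, ``Optimal cooperative multiplayer learning bandits with noisy rewards and no communication,'' arXiv:2311.06210, 2023.

\bibitem{npc} K.~Nguyen, R.~Parada, and W.~Chang, ``Improved multiplayer bandit algorithm for Bernoulli rewards,'' arXiv:2609.26213, 2026.

\bibitem{ck} W.~Chang and A.~Karthik, ``Multiplayer information asymmetric bandits in metric spaces,'' arXiv:2503.08004, 2025.

\bibitem{crmc} S.~Chakraborty, A.~K. Rege, C.~Monteleoni, and L.~Chen, ``Multi-agent Lipschitz bandits,'' arXiv:2602.16965, 2026.

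\bibitem{berry} D.~A. Berry, R.~W. Chen, A.~Zame, D.~C. Heath, and L.~A. Shepp, ``Bandit problems with infinitely many arms,'' \emph{Ann. Statist.}, vol.~25, pp.~2103--2116, 1997.

\bibitem{myas} J.~R. Marden, H.~P. Young, G.~Arslan, and J.~S. Shamma, ``Payoff-based dynamics for multiplayer weakly acyclic games,'' \emph{SIAM J. Control Optim.}, vol.~48, 2009.

\bibitem{lw} L.~H. Loomis and H.~Whitney, ``An inequality related to the isoperimetric inequality,'' \emph{Bull. Amer. Math. Soc.}, vol.~55, pp.~961--962, 1949.

\bibitem{finner} H.~Finner, ``A generalization of H\"older's inequality and some probability inequalities,'' \emph{Ann. Probab.}, vol.~20, pp.~1893--1901, 1992.

\end{thebibliography}

\end{document}
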